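# A Safeguarded Trust-Region Multidimensional Filter Method with Optimal Complexity for $P_0$ Nonlinear Complementarity Problems in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Cao, and Wang proved that a trust-region multidimensional filter method for nonlinear complementarity problems approaches stationarity along a subsequence, provided that the function is twice continuously differentiable and the iterates are bounded. We safeguard their method at the cost of one extra function evaluation per iteration. For every continuously differentiable function, and with no assumption on the iterates, either the residual tends to zero or stationarity is approached along a subsequence. For a continuously differentiable $P_0$ function of $n$ variables with a nonempty bounded solution set, all iterates after the first $O(\log^n(1/\varepsilon))$ have residual at most $\varepsilon$. No error bound or nonsingularity condition is needed. For each fixed $n$, this order is optimal in the worst case among all algorithms that evaluate the function and its derivatives, including randomized ones.

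## 1. Introduction

Given a continuously differentiable $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.\tag{1}$$
We write $\|\cdot\|$ for the Euclidean norm and $e=(1,\dots,1)^T$. Minima, absolute values, and inequalities of vectors are taken componentwise. A point $x$ is an *$\varepsilon$-solution* if
$$\operatorname{res}(x):=\|\min\{x,F(x)\}\|_\infty\le\varepsilon .$$

Wu, Cao, and Wang [1] minimize a smoothed Fischer–Burmeister merit function over the nonnegative orthant, following Fischer [2], with the multidimensional filter of [3, 4]. Let $\bar g_\mu$ be the projected gradient of this function and $\mu$ the smoothing parameter. Their main result, as summarized in their concluding section, is
$$\liminf_{k\to\infty}\big(\|\bar g_{\mu_k}(x_k)\|+\mu_k\big)=0\tag{2}$$
whenever $F\in C^2$ and the iterates are bounded. It assumes a property of the iterates, concerns only a subsequence, and gives no rate.

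The standard class on which stationarity of the merit function implies (1) is that of $P_0$ functions [5, 6]. These are the functions for which any $x\ne y$ admit an index $i$ with
$$x_i\ne y_i,\qquad (x_i-y_i)(F_i(x)-F_i(y))\ge0.\tag{3}$$
For $P_0$ problems with a nonempty bounded solution set, regularization methods converge globally [7–9], but those global results are asymptotic.

The rates known to us either measure stationarity or need more structure. Ueda and Yamashita [10] bound the number of Levenberg–Marquardt iterations needed for $\varepsilon$-stationarity by $O(\varepsilon^{-2})$, and by $O(\log(1/\varepsilon))$ for uniform $P$ functions. For a fixed problem, bounds of the first kind can often be refined to $o(\varepsilon^{-2})$ [11]. Fast local rates at degenerate solutions rely on error bounds [12]. Cutting-plane methods apply under monotonicity or the Minty condition [13].

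We prove three results.

1. A safeguarded version of the method of [1] is globally convergent for every $F\in C^1$, without bounded iterates. If the iterates are bounded, it satisfies (2) (Theorem 1).
2. If $F$ is also a $P_0$ function and the solution set is nonempty and bounded, the whole sequence satisfies $\operatorname{res}(x_k)\le C\exp(-ck^{1/n})$, with constants depending on the problem (Theorem 2 and Corollary 1).
3. On a class of smooth $P_0$ problems where this bound holds uniformly, every deterministic or randomized algorithm needs $\Omega(\log^n(1/\varepsilon))$ evaluations for fixed $n$ (Theorem 3).

To our knowledge, neither a polylogarithmic upper bound nor a matching lower bound was known for $P_0$ problems.

The rate comes from a nested bisection that advances by one evaluation per iteration. Nested bisection is known for nonexpansive and contractive maps [14, 15] and for Tarski fixed points [16], and graded tolerances appear in [15]. For maximum-norm contractions and Tarski fixed points it is not optimal [17, 18], in contrast with what we find here. Our hard problems take the idea of a hidden path from the two-dimensional "herringbone" lower bound of [19]. We nest $n$ hidden surfaces and use total positivity to retain property (3).

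Section 2 states the algorithm, and Section 3 analyzes its convergence. Section 4 constructs the worst-case examples. Section 5 concludes.

## 2. The Algorithm and Preliminaries

### 2.1. Equivalent Model and Projected Gradient

For $\mu\ge0$, define
$$\Phi_{\mu,i}(x)=\sqrt{x_i^2+F_i(x)^2+\mu^2}-x_i-F_i(x),\qquad f_\mu=\tfrac12\|\Phi_\mu\|^2,$$
and put $g_\mu=\nabla f_\mu$ and $\bar g_\mu(x)=\min\{x,g_\mu(x)\}$.

The gradient $g_\mu(x)$ is jointly continuous for $x\in\mathbb R^n$ and $\mu\ge0$. Indeed, $\nabla\Phi_{\mu,i}$ is locally bounded, and it is continuous except where $x_i=F_i(x)=\mu=0$. At those points the factor $\Phi_{\mu,i}$ vanishes.

By [20], $|\Phi_{0,i}(x)|$ lies between $2-\sqrt2$ and $2+\sqrt2$ times $|\min\{x_i,F_i(x)\}|$. Hence
$$\tfrac12\operatorname{res}(x)\le\|\Phi_0(x)\|\le\tfrac72\sqrt n\,\operatorname{res}(x).\tag{4}$$

We also use $\Psi_\mu(x)=\|\Phi_\mu(x)\|+\sqrt n\,\mu$. Each $\Phi_{\mu,i}$ is 1-Lipschitz in $\mu$, so $\Psi_\mu(x)$ is nondecreasing in $\mu$ and
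$$\|\Phi_0(x)\|\le\Psi_\mu(x)\le\|\Phi_0(x)\|+2\sqrt n\,\mu.\tag{5}$$

### 2.2. Trust-Region Subproblem

As in [1], let $B_k=\Phi_{\mu_k}'(x_k)^T\Phi_{\mu_k}'(x_k)$. The trial step solves the convex quadratic program
$$\min_d\ Q_k(d)=f_{\mu_k}(x_k)+g_{\mu_k}(x_k)^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad x_k+d\ge0,\ \ \|d\|_\infty\le\Delta_k.\tag{6}$$
Since $d=0$ is feasible, no restoration phase is needed.

### 2.3. The Multidimensional Filter

A filter $\mathcal F$ is a finite subset of $\mathbb R^n_+$. Fix $\gamma_g\in(0,1/\sqrt n)$. A vector $v\ge0$ is *acceptable* if
$$\text{for each }v'\in\mathcal F\text{ there is }j\text{ with }v_j\le v'_j-\gamma_g\|v'\|.\tag{7}$$
To *insert* $v$ means to delete all entries $v'\ge v$ and then add $v$.

### 2.4. The Box Search

The safeguard maintains a box and tests the components of a regularized residual in a fixed order. Given a power of two $R\ge2$ and an integer $m\ge1$, put
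$$t=2^{-m},\qquad P=\log_2R+2(n+1)^2m,\qquad \tau_i=t^{(2n+2)(n+1-i)}\quad(0\le i\le n),$$
and define
$$H_i(x)=\operatorname{median}\{x_i-R,\ F_i(x)+tx_i,\ x_i\}.\tag{8}$$

**Procedure $\mathrm{Box}(R,m)$.** Start with the intervals $I_1=\dots=I_n=[0,R]$. Repeat the following at most $(P+1)^n$ times.

(a) Evaluate $F$ at the center $z$ of $I_1\times\dots\times I_n$. We call $z$ a *probe*.

(b) If $|H_i(z)|\le\tau_i$ for all $i\ge1$, end with success. Otherwise let $i$ be the least index with $|H_i(z)|>\tau_i$.

(c) Replace $I_i$ by its lower half if $H_i(z)>0$, and by its upper half otherwise. Restore $I_j=[0,R]$ for all $j<i$.

To avoid using any constant of the problem, we run the procedure in stages $s=0,1,2,\dots$. Stage $s$ consists of
$$\mathrm{Box}\big(2^{2^j},\,2^{s-j}\big),\qquad j=0,\dots,s.\tag{9}$$
Let $z_0,z_1,\dots$ be all the resulting probes, in order. They are generated one at a time.

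### 2.5. A Safeguarded Filter Algorithm for NCPs

**Algorithm 1.**

*Step 0: initialization.* Choose $x_0\ge0$, $\mu_0>0$, $0<\Delta_0\le\Delta_{\max}$, a filter, and a ceiling $U_0\ge\Psi_{\mu_0}(x_0)$. Choose $0<\theta<1$, $0<\gamma_1<\gamma_2<1<\gamma_3$, and $0<\eta_1<\eta_2<1$. Set $k=0$.

*Step 1: stopping test.* If $\Phi_0(x_k)=0$, stop.

*Step 2: trial step.* Solve (6) for $d_k$ and set $x_k^+=x_k+d_k$. Put $\rho_k=1$ if $d_k=0$, and otherwise
$$\rho_k=\frac{f_{\mu_k}(x_k)-f_{\mu_k}(x_k^+)}{\max\{Q_k(0)-Q_k(d_k),\ \mu_k\|d_k\|_\infty\}}.\tag{10}$$

*Step 3: acceptance.* Let $v^k=|\bar g_{\mu_k}(x_k^+)|$. Accept the step if $\rho_k\ge\eta_1$, or if $v^k$ is acceptable and $\Psi_{\mu_k}(x_k^+)\le U_k$. On acceptance, set $\hat x_k=x_k^+$ and insert $v^k$. Otherwise set $\hat x_k=x_k$.

*Step 4: radius and smoothing parameter.* Choose
$$\Delta_{k+1}\in\begin{cases}[\gamma_1\Delta_k,\gamma_2\Delta_k],&\rho_k<\eta_1,\\ (\gamma_2\Delta_k,\Delta_k],&\eta_1\le\rho_k<\eta_2,\\ \{\min\{\Delta_{\max},\gamma_3\Delta_k\}\},&\rho_k\ge\eta_2.\end{cases}$$
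Set $\hat\mu_k=\theta\mu_k$ if $\|\bar g_{\mu_k}(\hat x_k)\|<10\mu_k$, and $\hat\mu_k=\mu_k$ otherwise.

*Step 5: safeguard.* Generate $z_k$. Let $p_k\in\{\hat x_k,z_k\}$ minimize $\|\Phi_0\|$. If $8\|\Phi_0(p_k)\|\le U_k$, perform a *reset*:
$$x_{k+1}=p_k,\qquad U_{k+1}=4\|\Phi_0(p_k)\|,\qquad \mu_{k+1}=\min\{\hat\mu_k,\|\Phi_0(p_k)\|/\sqrt n\}.$$
Otherwise set $(x_{k+1},U_{k+1},\mu_{k+1})=(\hat x_k,U_k,\hat\mu_k)$. Increase $k$ and return to Step 1.

The changes from [1], apart from the stopping test, are the second term in the denominator of (10), the ceiling, and Step 5. A ceiling on filter steps is also used in [3]. Each iteration solves one convex quadratic program and uses $F$ and $F'$ at no more than two new points. If the algorithm stops, we regard its last iterate as repeated forever.

## 3. Analysis for Global Convergence

We use the following assumptions. Only the first is needed for Theorem 1.

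**A1.** $F$ is continuously differentiable on $\mathbb R^n$.

**A2.** $F$ is a $P_0$ function on $\mathbb R^n$.

### 3.1. Well Definedness

All iterates are nonnegative, and $\mu_k>0$ until the algorithm stops. Thus (6) and (10) are well defined. The first lemma is the usual Cauchy estimate (cf. [4]).

**Lemma 1.** *With $\bar g=\bar g_{\mu_k}(x_k)$,*
$$Q_k(0)-Q_k(d_k)\ge\tfrac12\|\bar g\|\min\Big\{\frac{\|\bar g\|}{1+\|B_k\|},\Delta_k\Big\}.$$

*Proof.* Suppose $\bar g\ne0$, and let $\lambda=\min\{1/(1+\|B_k\|),\Delta_k/\|\bar g\|\}$. Since $\bar g\le x_k$ and $x_k\ge0$, the step $-\lambda\bar g$ is feasible and $g_{\mu_k}(x_k)^T\bar g\ge\|\bar g\|^2$. This step decreases $Q_k$ by at least $\lambda\|\bar g\|^2/2$. □

**Lemma 2.** *The sequence $U_k$ is nonincreasing and is at least halved at each reset. Moreover,*
$$\Psi_{\mu_k}(x_k)\le U_k,\qquad U_{k+1}\le8\|\Phi_0(z_k)\|.\tag{11}$$

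*Proof.* All claims except the first inequality in (11) follow directly from Step 5. Suppose that inequality holds at $k$. A step with $\rho_k\ge\eta_1$ does not increase $f_{\mu_k}$, and every other accepted step respects the ceiling. Hence
$$\Psi_{\hat\mu_k}(\hat x_k)\le\Psi_{\mu_k}(\hat x_k)\le U_k.$$
This settles the case without a reset. After a reset, (5) gives $\Psi_{\mu_{k+1}}(x_{k+1})\le3\|\Phi_0(p_k)\|\le U_{k+1}$. □

### 3.2. Convergence to Stationary Points

**Theorem 1.** *Suppose that A1 holds and Algorithm 1 does not stop. Then*
$$\lim_{k\to\infty}\operatorname{res}(x_k)=0\qquad\text{or}\qquad\liminf_{k\to\infty}\big(\|\bar g_{\mu_k}(x_{k+1})\|+\mu_k\big)=0.\tag{12}$$
*If the iterates are bounded, then (2) holds.*

*Proof.* We distinguish three cases.

*Case 1: there are infinitely many resets.* Lemma 2 gives $\Psi_{\mu_k}(x_k)\to0$. Thus $\operatorname{res}(x_k)$, $\mu_k$, and $\Phi_{\mu_k}(x_k)$ tend to zero. For bounded iterates the Jacobians $\Phi'_{\mu_k}(x_k)$ are bounded, so $\|\bar g_{\mu_k}(x_k)\|\le\|g_{\mu_k}(x_k)\|\to0$.

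*Case 2: there are finitely many resets, and $\mu_k$ is reduced infinitely often.* Then $\mu_k\to0$, and $\|\bar g_{\mu_k}(x_{k+1})\|<10\mu_k$ infinitely often. This proves (12). For bounded iterates, (2) follows because $\bar g_\mu(x)$ is uniformly continuous on compact sets of pairs $(x,\mu)$.

*Case 3: there are finitely many resets, and $\mu_k=\mu>0$ for large $k$.* We show that this case is impossible. For some $k_0$ and all $k\ge k_0$, we have $\mu_k=\mu$, $x_{k+1}=\hat x_k$, and $\|\bar g_\mu(x_k)\|\ge10\mu$.

Suppose that infinitely many steps with $\rho_k<\eta_1$ are accepted, and let $l<k$ index two of them, with $l\ge k_0$. At iteration $k$, the filter contains an entry $v'\le v^l$ inserted at iteration $l$ or later. Its norm is at least $10\mu$. By (7),
$$v^k_j\le v^l_j-10\gamma_g\mu\quad\text{for some }j.$$
Thus the nonnegative integer vectors $\lfloor v^k/(10\gamma_g\mu)\rfloor$ of these steps form an infinite sequence in which no term is componentwise greater than or equal to an earlier one. Dickson's lemma states that no such sequence exists.

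Consequently, all sufficiently late accepted steps have $\rho_k\ge\eta_1$. By (10), for large $k$,
$$f_\mu(x_k)-f_\mu(x_{k+1})\ge\eta_1\mu\|x_{k+1}-x_k\|_\infty.$$
Since $f_\mu\ge0$, the iterates converge. The iterates and trial points therefore lie in a compact convex set, and $\|B_k\|\le\kappa$ for some $\kappa$. Lemma 1 gives
$$Q_k(0)-Q_k(d_k)\ge5\mu\min\{10\mu/(1+\kappa),\Delta_k\}.\tag{13}$$

For small $\Delta_k$, the denominator in (10) is thus $Q_k(0)-Q_k(d_k)$. By uniform continuity of $g_\mu$, it differs from the numerator by $o(\Delta_k)$, uniformly in $k$. Hence $\rho_k\ge\eta_2$ whenever $\Delta_k$ is below a fixed threshold, and so $\inf_k\Delta_k>0$.

Step 4 now forces $\rho_k\ge\eta_1$ infinitely often. By (13), each such step decreases $f_\mu$ by at least a fixed positive amount. This contradicts $f_\mu\ge0$. □

### 3.3. Convergence to Solutions

We use the following results of Facchinei and Kanzow [7]. Under A1 and A2, the NCP for $x\mapsto F(x)+tx$ has a unique solution $x(t)$ for every $t>0$. If the solution set $X^*$ of (1) is nonempty and bounded, then $\operatorname{dist}(x(t),X^*)\to0$ as $t\downarrow0$.

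In the next two lemmas, A1 and A2 hold and $X=[0,R]^n$. The number $L\ge1$ is a Lipschitz constant of $F$ on $X$ in the maximum norm, and $t=2^{-m}\le1/(2L)$. The map $H$ in (8) is then $(1/t)$-Lipschitz on $X$ in that norm.

**Lemma 3.** *For distinct $x,y\in X$ and $d=x-y$, there is an index $j$ with*
$$|d_j|\ge t^{2n}\|d\|_\infty,\qquad \operatorname{sign}(d_j)\,(H_j(x)-H_j(y))\ge t^{2n}\|d\|_\infty.\tag{14}$$

*Proof.* Relabel the coordinates so that $|d_1|\ge\dots\ge|d_n|$, and put $d_{n+1}=0$. Let $p$ be the least index with $|d_{p+1}|\le t^2|d_p|$. Then $|d_p|\ge t^{2n-2}\|d\|_\infty$.

Apply (3) to $x$ and $y'=(y_1,\dots,y_p,x_{p+1},\dots,x_n)\in X$. This gives $j\le p$ with $\operatorname{sign}(d_j)(F_j(x)-F_j(y'))\ge0$. Since $\|y-y'\|_\infty\le t^2|d_j|$,
$$\operatorname{sign}(d_j)\big(F_j(x)+tx_j-F_j(y)-ty_j\big)\ge(t-Lt^2)|d_j|\ge t^2|d_j|.$$
The other two arguments of the median in (8) change by $|d_j|$ in the same direction. The median therefore changes by at least $t^2|d_j|$ in that direction, which proves (14). □

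**Lemma 4.** *Procedure $\mathrm{Box}(R,m)$ ends with success. If $x(t)\in X$, its last probe satisfies $\operatorname{res}(z)\le2tR$.*

*Proof.* The number $x_j-H_j(x)$ is the projection of $x_j-F_j(x)-tx_j$ onto $[0,R]$. By Brouwer's theorem, for the current center $z$ and each $i$ there is $y^{(i)}\in X$ with
$$H_j(y^{(i)})=0\quad(j\le i),\qquad y^{(i)}_j=z_j\quad(j>i).$$
It is unique by Lemma 3. We claim that $y^{(i)}_i\in I_i$ for every $i$ throughout the procedure. This is true initially.

Suppose that (b) selects $i$, and put $d=z-y^{(i)}$. Since $|H_i(z)|>\tau_i$, we have $\|d\|_\infty>t\tau_i$. The index $j$ of Lemma 3 has $d_j\ne0$, so $j\le i$. It also satisfies
$$|H_j(z)|>t^{2n+1}\tau_i>\tau_{i-1}.$$
Every $j<i$ has $|H_j(z)|\le\tau_j\le\tau_{i-1}$, so $j=i$. Thus (14) gives
$$\operatorname{sign}(z_i-y_i^{(i)})=\operatorname{sign}H_i(z),\qquad |z_i-y_i^{(i)}|>\tau_0.\tag{15}$$
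The half retained in (c) therefore contains $y^{(i)}_i$. The points $y^{(j)}$ with $j\ge i$ do not change, and the intervals with $j<i$ become $[0,R]$. This proves the claim.

Write the length of $I_i$ as $R2^{-c_i}$. By (15), only intervals longer than $\tau_0=R2^{-P}$ are halved, so $0\le c_i\le P$ at all times. Each execution of (c) strictly increases $(c_n,\dots,c_1)$ in the lexicographic order. Hence success occurs within $(P+1)^n$ probes.

At success, $\|H(z)\|_\infty\le t^{2n+2}$. If $x(t)\in X$, then $H(x(t))=0$, and Lemma 3 gives $\|z-x(t)\|_\infty\le t^2$. Since $\operatorname{res}(x(t))\le tR$, we obtain $\operatorname{res}(z)\le tR+Lt^2\le2tR$. □

**Theorem 2.** *Suppose that A1 and A2 hold. Let $R=2^{2^j}$ for an integer $j\ge0$, and let $L\ge1$ be a Lipschitz constant of $F$ on $[0,R]^n$ in the maximum norm. Suppose that $x(t)\in[0,R]^n$ for $0<t\le1/(2L)$. Then, for each $\varepsilon\in(0,1]$, we have $\operatorname{res}(x_k)\le\varepsilon$ for all*
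$$k\ge\Big(80\,n^2\,\log_2R\ \log_2\frac{112\sqrt n\,LR}{\varepsilon}\Big)^n.\tag{16}$$

*Proof.* The numbers $P+1$ belonging to the procedures of stage $s$ have sum
$$\sum_{i=0}^s\big(2^i+1+2(n+1)^22^{s-i}\big)\le20n^22^s.$$
For nonnegative numbers, a sum of $n$th powers is at most the $n$th power of the sum. Stages $0,\dots,s$ therefore use at most $(40n^22^s)^n$ probes.

Put $m_0=\log_2(112\sqrt nLR/\varepsilon)$, and let $m$ be the power of two in $[m_0,2m_0)$. By (9), $\mathrm{Box}(R,m)$ is run in the stage with $2^s=m\log_2R$. If $z_l$ is its last probe, then $l+1$ is at most the right-hand side of (16).

Since $t=2^{-m}\le1/(2L)$, Lemma 4 applies. For $k\ge l+1$, (4), (5), and Lemma 2 yield
$$\operatorname{res}(x_k)\le2U_k\le16\|\Phi_0(z_l)\|\le112\sqrt n\,tR\le\varepsilon.\qquad\square$$

**Corollary 1.** *Suppose that A1 holds and that either*

(i) *$F$ is a $P_0$ function and $X^*$ is nonempty and bounded, or*

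(ii) *$F$ is monotone and $X^*$ is nonempty.*

*Then there are $C,c>0$ such that $\operatorname{res}(x_k)\le C\exp(-ck^{1/n})$ for all $k$. In case (i), the iterates are bounded and $\operatorname{dist}(x_k,X^*)\to0$.*

*Proof.* In case (i), $x(t)$ is bounded for small $t$ by [7]. In case (ii), $F$ is a $P_0$ function. For $x^*\in X^*$, complementarity and monotonicity give
$$0\ge(x(t)-x^*)^T\big(F(x(t))+tx(t)-F(x^*)\big)\ge t\,x(t)^T(x(t)-x^*),$$
so $\|x(t)\|\le\|x^*\|$. In both cases, Theorem 2 applies once $R$ and then $L$ are chosen large enough. Solving (16) for $\varepsilon$ gives the rate.

For the last assertion we use the following fact [21; 6, Section 3.6]. If $h:\mathbb R^n\to\mathbb R^n$ is a locally uniform limit of continuous injective maps and $h^{-1}(0)$ is nonempty and compact, then $\{x:\|h(x)\|\le\delta\}$ is bounded for some $\delta>0$. It applies to $h(x)=\min\{x,F(x)\}$, since (3) makes $\min\{x,F(x)+tx\}$ injective for $t>0$. The iterates are therefore bounded, and all their limit points solve (1). □

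## 4. Worst-Case Examples

For an integer $r\ge1$, let $\mathcal P_{n,r}$ be the class of $C^\infty$ $P_0$ functions on $\mathbb R^n$ with these two properties:

- all partial derivatives of orders $0,\dots,r$ of all components are bounded by 1 in absolute value;
- $F_i(x)>0$ whenever $x_i\ge2$.

Theorem 2 applies to this whole class with $R=2$ and $L=n$.

A *query* at any $x\in\mathbb R^n$ returns $F(x)$ and all derivatives of $F$ at $x$. An algorithm may choose its queries adaptively and at random, with unlimited computation. Its output counts as a query.

**Theorem 3.** *For every $r\ge1$ there is a constant $C_r$ with the following property. Let $n\ge1$, suppose that $\log_2(1/\varepsilon)\ge C_rn^3$, and put*
$$K=\Big\lfloor\frac{\log_2(1/\varepsilon)}{C_rn^2}\Big\rfloor.$$
*For every algorithm making fewer than $K^n$ queries, there is $F\in\mathcal P_{n,r}$ such that (1) has a unique solution and the algorithm finds an $\varepsilon$-solution with probability at most $1/4$.*

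We construct the examples in Section 4.1 and complete the proof in Section 4.2.

### 4.1. Construction of the Examples

Fix an integer $K\ge n$. Put $W=2^{C_0nK}$, where $C_0$ is a sufficiently large absolute constant, and define widths and mesh sizes
$$w_i=W^{-3(n-i+1)},\qquad h_i=W^2w_i\qquad(1\le i\le n).$$
Thus $w_{i+1}=Wh_i$. Fix four $C^\infty$ functions of one variable:

- $\beta\ge0$ is supported in $[-1,1]$, and $\sum_{\nu\in\mathbb Z}\beta(\cdot-\nu)=1$;
- $\sigma$ is odd and nondecreasing, equals the identity on $[-\frac12,\frac12]$, and equals 1 on $[1,\infty)$;
- $\chi$ takes values in $[0,1]$, equals 1 on $[-\frac14,\frac14]$, and is supported in $[-\frac12,\frac12]$;
- $b$ is nondecreasing, equals 0 on $(-\infty,\frac32]$, and equals 1 on $[2,\infty)$.

For $1\le i\le n$ and $\nu=(\nu_{i+1},\dots,\nu_n)\in\mathbb Z^{n-i}$, take independent random variables $\xi_{i,\nu}$, uniform on $[-Ww_i,Ww_i]$. For $i=n$ there is a single variable. Define
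$$u_i(y)=y_i-\sum_\nu\xi_{i,\nu}\prod_{j>i}\beta(y_j/h_i-\nu_j),\qquad q_i=u_i/w_i,\tag{17}$$
$$S_i(y)=\sigma(q_i(y))\prod_{j<i}\chi(q_j(y)),\qquad Z_i=W^{-i}S_i.\tag{18}$$
The surface $u_i=0$ can thus be detected only near all the earlier surfaces.

Let $T$ be the Pascal matrix, $T_{ij}=\binom{i+j-2}{i-1}$. Its entries are at most $4^n$. It is classical that all its minors are positive: up to positive diagonal scalings, it is the Hankel moment matrix of the density $\exp(-\lambda)$ on $(0,\infty)$ [22]. Being integers, the minors are at least 1. For a scale factor $\alpha>0$, set
$$F(x)=\alpha\Big[T\,Z\big(T(x-e)\big)+\big(b(x_1),\dots,b(x_n)\big)^T\Big].\tag{19}$$

Below, $C$ denotes absolute constants. We have $|\partial u_i/\partial y_j|\le C/W$ for $j>i$. Writing $|y|_i=\max_{j\ge i}|y_j|$, we obtain
$$|u_i(y)-u_i(y')|\le2|y-y'|_i.\tag{20}$$

**Lemma 5.** *There is $C_1$, depending only on $r$, such that $\alpha=W^{-C_1n}$ gives $F\in\mathcal P_{n,r}$ for every value of $\xi$.*

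*Proof.* The matrix $\partial Z/\partial q$ is lower triangular, with diagonal entries
$$E_j=W^{-j}\sigma'(q_j)\prod_{l<j}\chi(q_l)\ge0.$$
Since $\chi'=\chi'\sigma'$, its entry $(i,j)$ for $i>j$ equals
$$E_j\,W^{j-i}\sigma(q_i)\chi'(q_j)\prod_{j<l<i}\chi(q_l).$$
Hence $\partial Z/\partial q=N\operatorname{diag}(E_j)$, where $N$ is unit lower triangular. The matrix $V=\partial u/\partial y$ is unit upper triangular. The off-diagonal entries of both are at most $C/W$ in absolute value, and
$$F'(x)=\alpha\,(TN)\operatorname{diag}(E_j/w_j)\,(VT)+\alpha\operatorname{diag}(b'(x_j)).\tag{21}$$

The entries of $TN$ and $VT$ differ from those of $T$ by at most $Cn4^n/W$. Their minors therefore differ from those of $T$ by at most $2^{Cn^2}/W<1$, and so are positive. By the Cauchy–Binet formula, all minors of the first term in (21) are nonnegative. Adding a nonnegative diagonal matrix keeps the principal minors nonnegative. A $C^1$ map on $\mathbb R^n$ whose Jacobian has nonnegative principal minors everywhere is a $P_0$ function [5].

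Next, $\|TZ\|_\infty\le n4^n/W<1$, so $F_i(x)>0$ whenever $x_i\ge2$.

Finally, the partial derivatives of $x\mapsto q_i(T(x-e))$ of orders $1,\dots,r$ are bounded by $(n4^n)^rw_1^{-r-1}$ times a constant depending only on $r$. Each $S_i$ is a product of at most $n$ factors bounded by 1. By the chain and product rules, the bracket in (19) has derivatives of orders $0,\dots,r$ bounded by $W^{C_1n}$ for a suitable $C_1$. □

**Lemma 6.** *Let $\alpha$ be as in Lemma 5 and $0<\varepsilon\le\alpha W^{-n-1}$. Then (1) has a unique solution, and every $\varepsilon$-solution $x$ satisfies*
$$|u_i(T(x-e))|\le w_i/4\qquad(1\le i\le n).\tag{22}$$

*Proof.* We first solve $F(x')=v$ for any $v$ with $\|v\|_\infty\le\varepsilon$. Cramer's rule gives $\|T^{-1}\|_\infty\le2^{Cn^2}\le W/4$. Hence the numbers $\bar q_i=W^i(T^{-1}v)_i/\alpha$ lie in $[-\frac14,\frac14]$.

Solve $u_i(y)=w_i\bar q_i$ successively for $y_n,\dots,y_1$. Then $\|y\|_\infty\le2W^{-2}$, so $x'=e+T^{-1}y$ lies in $(\frac12,\frac32)^n$. This point satisfies (22) and $F(x')=v$. By (21), $F'(x')$ is nonsingular.

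Now let $x$ be an $\varepsilon$-solution, and construct $x'$ from $v=\min\{F(x),\varepsilon e\}$. Suppose that $x\ne x'$. By the implicit function theorem, for small $\lambda>0$ there are points $x^\lambda\ne x$, tending to $x'$, with $F(x^\lambda)=v+\lambda(x-x^\lambda)$. Then
$$(x_i-x_i^\lambda)(F_i(x)-F_i(x^\lambda))=(x_i-x_i^\lambda)(F_i(x)-v_i)-\lambda(x_i-x_i^\lambda)^2.$$
The first term on the right vanishes unless $F_i(x)>\varepsilon$. In that case $x_i\le\varepsilon<\frac12<x_i^\lambda$, and the term is negative. The left side is therefore negative whenever $x_i\ne x_i^\lambda$, contrary to (3). Thus $x=x'$, and (22) holds.

In particular, every exact solution is positive and so has $F(x)=0$. It must be the point constructed from $v=0$, which is indeed a solution. □

### 4.2. Counting the Queries

Fix a deterministic algorithm making fewer than $K^n$ queries, and describe each query by $y=T(x-e)$. We simulate the oracle by *calls* at levels $1,\dots,n$. Every query is a call at level 1.

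The *cell* of a level-$i$ call $y$ is $c=(\lfloor y_j/h_i\rfloor)_{j>i}\in\mathbb Z^{n-i}$. The call is answered as follows.

- If $|u_i(y)|>3w_i$, it is a *miss*, and the answer is the sign of $u_i(y)$.
- Otherwise it is a *hit*, and the answer lists all $\xi_{i,\nu}$ with $\|\nu-c\|_\infty\le2$.

After a hit at a level $i<n$, we also make a call at level $i+1$ at the same point, unless an earlier level-$(i+1)$ call $y'$ satisfies $|y-y'|_{i+1}\le w_{i+1}/2$.

The answer to a level-$i$ call depends only on its point and on the variables $\xi_{i,\nu}$ with $\|\nu-c\|_\infty\le2$.

**Lemma 7.** *Once all calls caused by a query have been answered, the answers so far determine $F$ in a neighborhood of that query.*

*Proof.* Define $S^{(n)}=\sigma(q_n)$ and $S^{(i)}=(\sigma(q_i),\chi(q_i)S^{(i+1)})$, so that $S^{(1)}=(S_1,\dots,S_n)$. We show by downward induction that, for each level-$i$ call $y$ made so far, the answers determine $S^{(i)}$ on the set $\{y':|y'-y|_i\le w_i\}$.

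For a miss, (20) shows that $S^{(i)}=(\pm1,0,\dots,0)$ on this set, with the reported sign. For a hit, the listed variables determine $q_i$ on the set, because $w_i\le h_i$. If $i<n$, some level-$(i+1)$ call is within $w_{i+1}/2$ of $y$ in $|\cdot|_{i+1}$. Since $w_i\le w_{i+1}/2$, the induction hypothesis determines $S^{(i+1)}$ on the set as well. □

Thus the level and point of every call are functions of the earlier answers.

Call two cells of the same level *adjacent* if their distance in the maximum norm is at most 4. A cell is adjacent to at most $9^n$ cells, itself included. Join two calls of the same level when their cells are adjacent, counting repeated calls separately. The *cluster* of a call is its connected component among the calls made up to and including it. A hit is *early* if its cluster has fewer than $K$ members.

**Lemma 8.** *The probability that an early hit occurs is at most $1/4$.*

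*Proof.* Fix a level $i$ and a nonempty connected set $\mathcal C$ of at most $K$ cells. Call a level-$i$ call *relevant* if its cell is adjacent to a cell of $\mathcal C$. Define two events:

- $\mathcal A_{\mathcal C}$: some relevant call is made;
- $\mathcal B_{\mathcal C}$: a relevant hit occurs, and the first one has its cell in $\mathcal C$ and is preceded by fewer than $K$ relevant calls.

Suppose that an early hit occurs at level $i$. Take the first one, and let $\mathcal C$ be the set of cells of its cluster. All relevant calls made so far belong to this cluster. Its earlier members are misses, since a hit among them would also have been early. Hence $\mathcal B_{\mathcal C}$ occurs.

To estimate $\Pr(\mathcal B_{\mathcal C})$ for fixed $\mathcal C$, condition on all random variables except those $\xi_{i,\nu}$ with $\nu$ within distance 2 of $\mathcal C$. The answers to all calls that are not relevant are then fixed functions of their levels and points. In particular, the conditioning decides whether $\mathcal A_{\mathcal C}$ occurs.

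Until the first relevant hit, the run is determined by the signs returned by the relevant misses. The hit in $\mathcal B_{\mathcal C}$ must therefore occur at one of fewer than $2^K$ points, all determined by the conditioning.

Consider such a point whose cell lies in $\mathcal C$. The sum in (17) is a convex combination of at most $2^n$ of the unconditioned variables, so one weight is at least $2^{-n}$. The probability that $|u_i|\le3w_i$ at this point is thus at most $3\cdot2^n/W$. It follows that
$$\Pr(\mathcal B_{\mathcal C})\le\frac{3\cdot2^{n+K}}{W}\Pr(\mathcal A_{\mathcal C}).$$

A given call is relevant to at most $9^{2nK}$ sets $\mathcal C$. Indeed, each such set can be listed by a walk of $2K$ steps that starts at the cell of the call, enters $\mathcal C$, and traverses a spanning tree, pausing as needed. There are fewer than $K^n$ calls at each level, so $\sum_{\mathcal C}\Pr(\mathcal A_{\mathcal C})\le K^n9^{2nK}$.

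Summing over the levels bounds the probability of an early hit by
$$3n\,2^{n+K}K^n9^{2nK}/W,$$
which is at most $1/4$ when $C_0$ is large. □

*Proof of Theorem 3.* Take $C_r=C_0(C_1+2)$. Then $K\ge n$ and $\varepsilon\le\alpha W^{-n-1}$, so Lemmas 5 and 6 apply. Consider first a deterministic algorithm. Suppose that it queries an $\varepsilon$-solution, with transformed point $y$, and that no early hit occurs. Let $M_i$ be the number of level-$i$ calls.

We claim that each level $i$ has a hit $y'$ with $|y'-y|_i\le w_i$. Any call at that distance is a hit, by (20) and (22). At level 1 we take $y'=y$. Given such a hit at a level $i<n$, some level-$(i+1)$ call lies within $w_i+w_{i+1}/2\le w_{i+1}$ of $y$ in $|\cdot|_{i+1}$. This proves the claim. The hit at level $n$ is not early, so $M_n\ge K$.

For $i<n$, each level-$(i+1)$ call comes from a level-$i$ hit whose cluster has at least $K$ members. At least $K$ of those members are within $K-1$ edges of the hit. In $|\cdot|_{i+1}$, their distance from it is less than $4Kh_i\le w_{i+1}/4$. Distinct level-$(i+1)$ calls are more than $w_{i+1}/2$ apart, so these groups of $K$ calls are disjoint. Hence $M_i\ge KM_{i+1}$.

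We obtain $M_1\ge K^n$, contrary to the limit on the number of queries. Success therefore requires an early hit, and by Lemma 8 it has probability at most $1/4$ over $\xi$.

For a randomized algorithm, apply this to each value of its random seed and average. Some value of $\xi$ then gives success probability at most $1/4$. □

**Corollary 2.** *For fixed $n$ and $r$, the worst-case number of queries needed to find an $\varepsilon$-solution on $\mathcal P_{n,r}$, with probability at least $1/2$, is $\Theta(\log^n(1/\varepsilon))$ as $\varepsilon\downarrow0$. Algorithm 1 attains this order.*

*Proof.* Combine Theorem 2, with $R=2$ and $L=n$, and Theorem 3. □

The last example shows that "nonempty and bounded" cannot be weakened to "nonempty" in a worst-case polylogarithmic bound for $P_0$ functions.

**Example 1.** Let $n\ge2$, and put $F_1(x)=-2\varepsilon+a(x_2,\dots,x_n)$ and $F_i=0$ for $i\ge2$. Here $a$ is a smooth bump of height $2\varepsilon$, supported in a cube of side proportional to $\varepsilon^{1/r}$. For small $\varepsilon$, it can be chosen so that the derivatives of $F$ through order $r$ are bounded by 1.

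This $F$ satisfies (3). Its solution set is nonempty and unbounded, since $x_1\ge0$ is arbitrary at the peak of the bump. The last $n-1$ coordinates of any $\varepsilon$-solution lie in the support of $a$.

There are $\Omega(\varepsilon^{-(n-1)/r})$ disjoint positions for this support in $[0,1]^{n-1}$, and all queries outside it receive the same answer. If the position is chosen uniformly, success with probability $1/2$ requires $\Omega(\varepsilon^{-(n-1)/r})$ queries.

## 5. Conclusions

The safeguarded method keeps the convex subproblem and the filter of [1] and needs no restoration phase. Its global convergence requires only continuous differentiability. For $P_0$ problems with a nonempty bounded solution set, boundedness of the iterates becomes a conclusion, and the whole sequence approaches the solution set with residual $O(\exp(-ck^{1/n}))$.

The corresponding evaluation bound $O(\log^n(1/\varepsilon))$ is optimal in every fixed dimension. Theorem 3 also rules out any query bound polynomial in both $n$ and $\log(1/\varepsilon)$ on $\mathcal P_{n,r}$. The rate is due to the safeguard, and we do not claim it for the unmodified method of [1]. The dimension-dependent constants in our two bounds do not match, and we have not tested the method numerically.

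## References

[1] C. W. Wu, J. P. Cao, and L. F. Wang, "Convergence analysis of a trust-region multidimensional filter method for nonlinear complementarity problems," *Mathematical Problems in Engineering*, vol. 2020, Article ID 2539196, 2020.

[2] A. Fischer, "New constrained optimization reformulation of complementarity problems," *Journal of Optimization Theory and Applications*, vol. 97, pp. 105–117, 1998.

[3] N. I. M. Gould, C. Sainvitu, and P. L. Toint, "A filter-trust-region method for unconstrained optimization," *SIAM Journal on Optimization*, vol. 16, pp. 341–357, 2005.

[4] C. Sainvitu and P. L. Toint, "A filter-trust-region method for simple-bound constrained optimization," *Optimization Methods and Software*, vol. 22, pp. 835–848, 2007.

[5] J. J. Moré and W. C. Rheinboldt, "On P- and S-functions and related classes of n-dimensional nonlinear mappings," *Linear Algebra and Its Applications*, vol. 6, pp. 45–68, 1973.

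[6] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[7] F. Facchinei and C. Kanzow, "Beyond monotonicity in regularization methods for nonlinear complementarity problems," *SIAM Journal on Control and Optimization*, vol. 37, pp. 1150–1161, 1999.

[8] D. Sun, "A regularization Newton method for solving nonlinear complementarity problems," *Applied Mathematics and Optimization*, vol. 40, pp. 315–339, 1999.

[9] H.-D. Qi, "A regularized smoothing Newton method for box constrained variational inequality problems with $P_0$-functions," *SIAM Journal on Optimization*, vol. 10, pp. 315–330, 2000.

[10] K. Ueda and N. Yamashita, "Global complexity bound analysis of the Levenberg–Marquardt method for nonsmooth equations and its application to the nonlinear complementarity problem," *Journal of Optimization Theory and Applications*, vol. 152, pp. 450–467, 2012.

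[11] S. Gratton, C.-K. Sim, and P. L. Toint, "Refining asymptotic complexity bounds for nonconvex optimization methods, including why steepest descent is $o(\epsilon^{-2})$ rather than $O(\epsilon^{-2})$," arXiv:2408.09124, 2024.

[12] C.-p. Lee and S. J. Wright, "Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions," arXiv:2602.10470, 2026.

[13] I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang, "A polynomial-time algorithm for variational inequalities under the Minty condition," arXiv preprint, 2025.

[14] S. Shellman and K. Sikorski, "A recursive algorithm for the infinity-norm fixed point problem," *Journal of Complexity*, vol. 19, pp. 799–834, 2003.

[15] J. Fearnley, S. Gordon, R. Mehta, and R. Savani, "Unique end of potential line," *Journal of Computer and System Sciences*, vol. 114, pp. 1–35, 2020.

[16] C. Dang, Q. Qi, and Y. Ye, "Computations and complexities of Tarski's fixed points and supermodular games," arXiv preprint, 2020.

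[17] X. Chen, Y. Li, and M. Yannakakis, "Computing a fixed point of contraction maps in polynomial queries," in *Proceedings of STOC*, 2024.

[18] J. Fearnley, D. Pálvölgyi, and R. Savani, "A faster algorithm for finding Tarski fixed points," *ACM Transactions on Algorithms*, vol. 18, 2022.

[19] K. Etessami, C. Papadimitriou, A. Rubinstein, and M. Yannakakis, "Tarski's theorem, supermodular games, and the complexity of equilibria," in *Proceedings of ITCS*, 2020.

[20] P. Tseng, "Growth behavior of a class of merit functions for the nonlinear complementarity problem," *Journal of Optimization Theory and Applications*, vol. 89, pp. 17–37, 1996.

[21] G. Ravindran and M. S. Gowda, "Regularization of $P_0$-functions in box variational inequality problems," *SIAM Journal on Optimization*, vol. 11, pp. 748–760, 2000.

[22] S. Karlin, *Total Positivity*, vol. I, Stanford University Press, Stanford, 1968.
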